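# Closed-Form Function Approximation Cannot Compress KL-Robust Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributionally robust Markov games (DRMGs) with general function approximation assume a small function class that is closed under robust Bellman backups. They measure exploration by the robust Multi-Agent Decoupling Coefficient (robust MADC). We study how small the class and the coefficient can be.

Under KL uncertainty, every such class given by a closed-form formula needs one parameter for each distinct nondegenerate transition row. This covers ReLU, tanh and attention networks of any size, and a lookup table attains the bound. In a three-state game with $m$ agents, two parameters suffice without robustness and four under $\chi^2$ uncertainty, whereas KL uncertainty requires exactly $2^m$. The same bound holds for the dual function class. The proof uses the Ax–Schanuel theorem.

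For arbitrary function classes and for total variation, $\chi^2$ and KL uncertainty, we also construct linear games whose robust MADC is of the order of the number of joint actions. In a game of rank two, it grows as $\widetilde\Theta(\min\{2^m,\sqrt K\})$ over $K$ episodes.

## 1 Introduction

In a DRMG, each agent evaluates a joint policy against the worst transition kernel near a nominal one. Tabular guarantees for online learning scale with the number of joint actions [Farhat et al., 2026], which is exponential in the number of agents.

Ghosh, Atia and Wang [2026], henceforth GAW, propose to avoid this cost through general function approximation. They state a regret bound whose exploration term is the robust MADC times $\sqrt K$. It requires a value class, such as a neural network, that is exactly closed under the robust Bellman operator of every joint policy. Their sample-complexity bounds also require a dual class with zero approximation error.

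These results improve on tabular ones only if small classes with a small coefficient exist. GAW note that a linear nominal kernel need not give a linear robust backup. Their examples therefore assume closure, either directly or through a condition they call *robust support linearity*. This leaves the following question.

***When the nominal game is simple, how small can a robust-complete function class and its robust MADC be?***

Our contributions are as follows.

**An exact parameter count under KL uncertainty.** A closed-form expression for $N$ distinct nondegenerate KL-robust backups needs $N$ free parameters (Theorem 2). This holds even if the expression may use the true kernel and the continuation value for free. Neither the value class nor the dual class can then be smaller than a table of the distinct rows (Corollary 1).

**A characterization of robust support linearity.** Robust backups around distinct nondegenerate rows are algebraically independent for KL and linearly independent for $\chi^2$ (Theorem 1). For such rows, the only compression that robust support linearity permits is to merge identical ones (Corollary 2).

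**Sharp growth of the robust MADC.** For all three divergences, there are linear games in which the coefficient is exponential in the number of agents for every admissible class (Theorem 3). At rank two, the exploration term of GAW can already be $\widetilde\Omega(K)$ for all $K\le 4^m$.

## 2 Related Work

**Robust learning with general function approximation.** Panaganti et al. [2022] combine completeness with a functional dual. Ghosh et al. [2025], GAW, and Zhou and Wei [2026] develop this approach online. The robust MADC extends the nominal coefficient of Xiong et al. [2024]. These works take the classes as given, whereas we bound their size from below.

**Nonlinearity of robust backups.** It is known that robust backups can destroy linear structure, which motivates $d$-rectangular uncertainty sets [Ma et al., 2022; Liu and Xu, 2024]. Yang et al. [2022] remark that no closed form is available for a KL worst-case probability. We know of no earlier parameter lower bound for nonlinear robust-complete classes.

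**The curse of multi-agency.** Farhat et al. [2026] give a Nash regret lower bound that grows with the joint action space in tabular games. Wang [2026] avoids this dependence for coarse correlated equilibria, using a generative model and total variation sets. Neither result concerns function classes. The spikes in Theorem 3 adapt the standard construction showing that ReLU classes have large eluder dimension [Dong et al., 2021; Li et al., 2022].

**Functional transcendence.** Proofs that an implicit function is not elementary go back to Liouville; see Bronstein et al. [2008] for the Lambert function. We use the theorem of Ax [1971], the predimension calculus of Hrushovski [1993] and Zilber [2005], and a tower argument of the kind in Chow [1999]. Marcotte and Bruna [2026] apply Ax's theorem to interpolation by attention networks.

## 3 Preliminaries and Problem Formulation

A DRMG has $m$ agents, a finite state space $\mathcal S$, horizon $H$ and initial state $s_1$. Agent $i$ has actions $\{0,\dots,A_i-1\}$. We call each nominal distribution $P_h(\cdot|s,a)$ a *row*. The *rank* of $P_h$ is the dimension of the span of its rows. We fix one agent, with rewards $r_h\in[0,1]$ and radius $\sigma>0$, and drop its index.

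**Robust value functions.** For a row $P$ and $V\in\mathbb R^{\mathcal S}$, the robust backup is
$$\rho_P(V)=\min\Big\{\langle q,V\rangle:\ q\in\Delta(\operatorname{supp}P),\ \textstyle\sum_{s\in\operatorname{supp}P}P(s)\,\phi\big(q_s/P(s)\big)\le\sigma\Big\}.$$
We take $\phi(t)=t\log t$ (KL), $(t-1)^2$ ($\chi^2$), or $|t-1|$ with $\sigma<2$ (TV). For a Markov joint policy $\pi$ and $f=(f_h)$ with $f_{H+1}=0$, put
$$V_h^{\pi,f}(s)=\mathbb E_{a\sim\pi_h(s)}f_h(s,a),\qquad (\mathcal T_h^\pi f_{h+1})(s,a)=r_h(s,a)+\rho_{P_h(\cdot|s,a)}\big(V^{\pi,f}_{h+1}\big).$$
The robust action values satisfy $Q_h^\pi=\mathcal T_h^\pi Q^\pi_{h+1}$, and $V^\pi=V^{\pi,Q^\pi}$.

**Definition 1 (Robust MADC).** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Then $d(\mathcal F,K)$ is the least $d\ge1$ such that, for all $\mu>0$, $f^k\in\mathcal F$ and joint policies $\pi^k$,
$$\sum_{k=1}^K\big(V_1^{\pi^k,f^k}-V_1^{\pi^k}\big)(s_1)\le\frac1\mu\sum_{k=1}^K\sum_{t<k}\sum_{h=1}^H\mathbb E_{\pi^t}\Big[\big(f^k_h-\mathcal T_h^{\pi^k}f^k_{h+1}\big)^2\Big]+\mu d+6Hd .$$
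Expectations are under the nominal kernel. The left side is the *prediction error* and the triple sum is the *training error*. This is the definition of GAW, with the constant $6$ taken from Xiong et al. [2024]. Any other constant changes only constant factors below.

## 4 Robust MARL with Closed-Form Function Classes

The robust completeness assumption of GAW implies the following condition, by backward induction.

**Assumption 1 (Realizability).** $Q^\pi\in\mathcal F$ for every Markov joint policy $\pi$.

**Definition 2 (Closed form).** A map between subsets of Euclidean spaces is *closed-form* if a finite sequence of gates computes it. Each gate applies $\exp$, $\log$ or a semialgebraic function to inputs and earlier values. A class $\{f_w:w\in W\subseteq\mathbb R^p\}$ is closed-form with $p$ parameters if $w\mapsto(f_w(s,a))_{s,a}$ is closed-form.

Semialgebraic gates include arithmetic, roots, maxima and comparisons. The definition thus covers linear and logistic models and networks with ReLU, tanh, softmax or normalization layers. Depth, width and input features are unrestricted, and the constants may depend on the true game.

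**Definition 3 (Active and regular rows).** Let $P$ have at least three successor states, and let $V$ have distinct coordinates.

- Under KL, $P$ is *active at $V$* if its successor with the least value has probability below $e^{-\sigma}$.
- Under $\chi^2$, $P$ is *active at $V$* if $V_s<\mathbb E_PV+\sqrt{\operatorname{Var}_PV/\sigma}$ for every successor $s$.

The row is *regular* if it is active at every such $V$.

Activity means that the worst case removes no successor entirely. A row with at least three successors is regular under KL if $\max_sP(s)<e^{-\sigma}$. It is regular under $\chi^2$ if its positive entries exceed $\sigma/(1+\sigma)$. In particular, it is regular for all small radii.

**The row count.** Fix any reference policy $\bar\pi$ and a stage $h<H$. Let $\mathcal S^\circ$ be the set of states at which the action matters, meaning that $Q^{\bar\pi}_{h+1}(s,\cdot)$ is not constant. Let $N_h$ be the number of distinct regular rows of $P_h$ supported in $\mathcal S^\circ$. For $h=1$, count only rows at $s_1$.

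## 5 Theoretical Results

In the first two theorems, $P_1,\dots,P_N$ are distinct rows that are active at a point $V^\circ$. We write $\rho_j=\rho_{P_j}$, and $U$ is any neighborhood of $V^\circ$. Proofs are in the appendices.

**Theorem 1 (Independence of robust backups).**

(a) Under KL, no nonzero polynomial in $(V,\rho_1(V),\dots,\rho_N(V))$ vanishes on $U$.

(b) Under $\chi^2$, no nontrivial linear combination of $\rho_1,\dots,\rho_N$ is affine on $U$.

**Theorem 2 (No closed-form compression).** Under KL, let $\Phi$ be a closed-form map. Suppose that for every $V\in U$ there is $w\in\mathbb R^p$ with
$$\Phi(V,w)=(\rho_1(V),\dots,\rho_N(V)).$$
Then $p\ge N$.

The table $\Phi(V,w)=w$ attains equality. No regularity is assumed of the dependence of $w$ on $V$.

**Corollary 1 (Complete classes have tabular size).** Let Assumption 1 hold.

(i) Under KL, a closed-form $\mathcal F_h$ has at least $N_h$ parameters. So does a closed-form dual class that contains, for every $\pi$, the optimal multipliers for $V^\pi_{h+1}$ at these rows.

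(ii) Under KL or $\chi^2$, a linear $\mathcal F_h$ has dimension at least $N_h$.

(iii) Suppose that $\mathcal F_1$ is a semialgebraic set (under KL), or a linear class with weights in a Euclidean ball (under KL or $\chi^2$). Then $d(\mathcal F,K)\ge N_1/4$ for all large $K$.

**Example.** Take three states, $m$ agents with binary actions, $H=2$, $r_1=0$ and $r_2(s,a)=a_1$. Let
$$P_1(\cdot|s,a)=(1-x)\big(\tfrac12,\tfrac14,\tfrac14\big)+x\big(\tfrac14,\tfrac14,\tfrac12\big),\qquad x=\textstyle\sum_i2^{-i}a_i .$$
The kernel has rank two and all its entries are at least $1/4$. For every KL radius $0<\sigma<\log2$, a closed-form complete class needs $2^m$ parameters.

Robust support linearity asks for features $\varphi$ such that, for each $V$, the map $(s,a)\mapsto\rho_{P_h(\cdot|s,a)}(V)$ is linear in $\varphi(s,a)$.

**Corollary 2 (Robust support linearity is aggregation).** Suppose every row of $P_h$ has at least three successors, and $\sigma<\log3$ (KL) or $\sigma<2$ ($\chi^2$). Under robust support linearity, pairs with distinct rows have linearly independent features. The least possible dimension is exactly the number of distinct rows.

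The next result places no restriction on the form of the class. Its lower bounds use only pure policies, so they also apply to finite classes.

**Theorem 3 (Growth of the robust MADC).** Fix TV, $\chi^2$ or KL and a radius $\sigma$. There are $c=c(\phi,\sigma)>0$ and two-stage games with the following properties. The lower bounds hold for every $\mathcal F$ that contains $Q^\pi$ for all pure $\pi$. The upper bounds hold for some robust-complete $\mathcal F$.

(a) For any $A_1,\dots,A_m\ge2$, there is a game with $1+\sum_iA_i$ states in which
$$c\min\Big\{\prod_iA_i,\ \frac{K}{m\log(em)}\Big\}\le d(\mathcal F,K)\le\Big(\prod_iA_i\Big)\log(eK).$$

(b) For $m$ agents with binary actions, there is a game of rank two in which
$$c\min\Big\{2^m,\sqrt{K/\log(eK)}\Big\}\le d(\mathcal F,K)\le\min\Big\{2^m\log(eK),\ 3\sqrt{K\log(eK)}\Big\}.$$

**Interpretation.** Without robustness, linear classes give these games coefficients $\widetilde O(\sum_iA_i)$ and $\widetilde O(1)$ [Xiong et al., 2024]. Coverage plays no role in the increase, since all residuals in the proof occur at the initial state. The games also have trivial equilibria. Theorem 3 therefore limits analyses based on the robust MADC, and is not a regret lower bound.

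### 5.1 Technical Novelties

Algebraic independence alone does not prove Theorem 2. If the KL ball is replaced by a KL penalty, the backups $-\lambda\log\mathbb E_Pe^{-V/\lambda}$ are still transcendental, yet a kernel of rank $d$ needs only $d$ parameters.

For the ball, each row has its own implicitly defined multiplier. We show that these multipliers cannot be shared. To do so, we follow a formula gate by gate and count the gates that fail to raise the transcendence degree. Ax's inequality then charges one parameter to each row.

### 5.2 Comparison Across Uncertainty Sets

Let $P_h(\cdot|s,a)=\langle\varphi(s,a),\nu(\cdot)\rangle$ have rank $d$. Suppose it has $N$ distinct rows with a common support of size at least three, and that $\sigma$ is small. The table gives the number of parameters needed to represent all backups.

| Uncertainty | Linear classes | Closed-form classes |
|---|---|---|
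| None | $d$ | at most $d$ |
| TV | at most $d$ | at most $d$ |
| $\chi^2$ | **exactly $N$** | at most $2d$ |
| KL | **exactly $N$** | **exactly $N$** |

The bold entries follow from Theorems 1 and 2. The others follow from standard formulas, because $1$, $\mathbb E_PV$ and $\mathbb E_PV^2$ are linear in $\varphi$. Under TV with positive entries at least $\sigma/2$, the backup is $\mathbb E_PV-\frac\sigma2(\max V-\min V)$, with extrema over the support. Under $\chi^2$ with regular rows, it is $\mathbb E_PV-\sqrt{\sigma\operatorname{Var}_PV}$. Thus Theorem 2 cannot be extended to either of these divergences.

## 6 Conclusion

Under KL uncertainty, exact robust completeness leaves closed-form classes no room for compression beyond merging equal rows, provided the rows are nondegenerate. This limits the extension to neural parameterizations that GAW propose. For all three divergences, low nominal rank also fails to control the robust MADC.

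Theorems 1 and 2 concern exact representation, which is what GAW assume. They do not exclude small approximately complete classes, or classes that solve an optimization problem at each input. A scalable theory could be built on either.

## Appendix A. Worst-Case Distributions

These formulas are standard [Iyengar, 2005].

**KL.** Let $V$ have distinct coordinates, and let $s_0$ minimize $V$ on $\operatorname{supp}P$. If $P(s_0)\ge e^{-\sigma}$, then $\rho_P(V)=V_{s_0}$.

Otherwise consider $q\propto Pe^{-\beta V}$. Its divergence from $P$ has derivative $\beta\operatorname{Var}_qV>0$ in $\beta$, and increases from $0$ to $-\log P(s_0)>\sigma$. Hence a unique $\beta(V)>0$ makes it equal to $\sigma$, and $\beta$ is analytic in $V$. This $q$ is the worst case, and $\lambda=1/\beta$ is the optimal multiplier. Writing $\rho=\rho_P$ and $\theta_s=\log(q_s/P(s))$, we have
$$\rho=\langle q,V\rangle=-\lambda\log\mathbb E_Pe^{-V/\lambda}-\lambda\sigma,\qquad\theta_s=\sigma-\beta(V_s-\rho),\qquad\nabla\rho=q.\tag{1}$$

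**$\chi^2$.** Let $T$ be the support of a minimizer, and let $P^T$ be $P$ conditioned on $T$. For $q$ supported on $T$, the constraint reads $1+\chi^2(q\|P^T)\le(1+\sigma)P(T)$. The nonnegativity constraints on $T$ are slack, so Cauchy–Schwarz gives
$$\rho_P(V)=\mathbb E_{P^T}V-\sqrt{\big((1+\sigma)P(T)-1\big)\operatorname{Var}_{P^T}V}.\tag{2}$$
Without nonnegativity, the minimizer is $q_s=P(s)\big(1-\sqrt{\sigma/\operatorname{Var}_PV}\,(V_s-\mathbb E_PV)\big)$. Activity therefore gives $T=\operatorname{supp}P$. The sufficient condition for regularity in Section 4 follows from $(V_s-\mathbb E_PV)^2\le\frac{1-P(s)}{P(s)}\operatorname{Var}_PV$.

## Appendix B. Proof of Theorem 1

### B.1 KL uncertainty

**Notation.** Let $\mathcal O$ be the ring of holomorphic germs at $V^\circ\in\mathbb C^{\mathcal S}$. All fields and algebraic closures below are taken inside its fraction field. Write $\operatorname{tr}$ for transcendence degree over $\mathbb C(V)$.

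For a finite-dimensional $\mathbb Q$-subspace $B\subseteq\mathcal O/\mathbb C$, let $\mathsf L(B)$ be the algebraic closure of $\mathbb C(V)(b,e^b:b\in B)$. It suffices to adjoin a basis and its exponentials. Put
$$\delta(B)=\operatorname{tr}\mathsf L(B)-\dim B.$$
We use two inequalities:
$$\delta(B)\ge0,\qquad\delta(B+B')+\delta(B\cap B')\le\delta(B)+\delta(B').\tag{3}$$

For the first, let a basis $b$ of $B$ have Jacobian rank $r$. Choose $|\mathcal S|-r$ coordinates of $V$ whose gradients are independent modulo those of $b$. These coordinates are algebraically independent over $\mathbb C(b,e^b)$, as one sees by differentiating a minimal polynomial. Lemma 6 then gives $\operatorname{trdeg}_{\mathbb C}\mathbb C(V,b,e^b)\ge\dim B+|\mathcal S|$. The second inequality holds because the transcendence degree of $\mathsf L(B')$ over $\mathsf L(B)$ is at most its degree over $\mathsf L(B\cap B')$.

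A *derivation* always means an abstract derivation that vanishes on $\mathbb C(V)$. Its values on a transcendence basis can be prescribed freely.

Let $S_j=\operatorname{supp}P_j$ and $k_j=|S_j|$, and let $\beta_j,q_j,\theta_j$ be as in (1). Let $\Theta_j\subseteq\mathcal O/\mathbb C$ be the $\mathbb Q$-span of the $\theta_{js}$, $s\in S_j$. By (1), $\mathsf L(\Theta_j)$ is the algebraic closure of $\mathbb C(V,\beta_j,q_j)$. Since $\sum_sq_{js}=1$, we have $\operatorname{tr}\mathsf L(\Theta_j)\le k_j$.

**Lemma 1.** The germs $\theta_{js}$, for $j\le N$ and $s\in S_j$, are $\mathbb Q$-linearly independent modulo constants. The $\beta_j$, together with any $k_j-1$ coordinates of each $q_j|_{S_j}$, are algebraically independent over $\mathbb C(V)$.

Theorem 1(a) follows, because $\rho_j=\langle q_j,V\rangle$ is a nonconstant affine function of the $j$th group of coordinates.

*Proof.* For any subfamily of rows, the first assertion implies the second by $\delta\ge0$. We prove the first, dropping $j$ in Steps 1 and 2.

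**Step 1: A single row.** Label the successors $1,\dots,k$. Suppose $\langle a,\theta\rangle$ is constant for some nonzero $a\in\mathbb Z^k$. By (1),
$$\partial_s\theta_t=-(\partial_s\beta)(V_t-\rho)-\beta(\mathbf 1_{s=t}-q_s).$$
The identity $\nabla\rho=q$ gives $\sum_tq_t(V_t-\rho)\partial_s\theta_t=0$. Therefore $\partial_s\beta=-\beta q_s(V_s-\rho)/\operatorname{Var}_qV$. The equation $\partial_s\langle a,\theta\rangle=0$ becomes
$$a_s/q_s-\langle a,\mathbf 1\rangle=\kappa(V_s-\rho),\qquad\kappa=\frac{\langle a,V-\rho\mathbf 1\rangle}{\operatorname{Var}_qV}.\tag{4}$$

If $\kappa=0$, then $a=\langle a,\mathbf 1\rangle q$, so $q$ and $\theta$ are constant. This contradicts $(\theta_3-\theta_1)/(\theta_2-\theta_1)=(V_3-V_1)/(V_2-V_1)$.

So $\kappa\ne0$. By (4), $\mathbb C(q)$ contains the $k-2$ algebraically independent ratios $(V_s-V_1)/(V_2-V_1)$, $s\ge3$. On the other hand, $\sum_sq_s=1$ and $\prod_sq_s^{a_s}$ is constant. A nontrivial Laurent monomial is not constant on that hyperplane, so $\operatorname{trdeg}_{\mathbb C}\mathbb C(q)\le k-2$.

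Hence $q$ and $\rho$ are algebraic over $\mathbb C(V)$. So is $\beta$, because $\beta\langle a,V-\rho\mathbf 1\rangle$ is constant and $\kappa\neq0$. Thus $\operatorname{tr}\mathsf L(\Theta)=0<\dim\Theta$, contradicting (3).

**Step 2: Every subspace $0\ne B\subsetneq\Theta$ has $\delta(B)\ge1$.** Choose a basis $\langle a^i,\theta\rangle$ of $B$ with integer vectors $a^i$. By Step 1, as $D$ ranges over derivations, $(Dq_s/q_s)_s$ ranges over the whole hyperplane $q^\perp$.

The $a^i$ are independent functionals on $q^\perp$ unless $q$ lies in their span. That would give a nontrivial homogeneous rational linear relation among the $q_s$, which Step 1 excludes. Hence the monomials $\prod_sq_s^{a^i_s}$ are algebraically independent over $\mathbb C(V)$.

Also $\langle a^1,V-\rho\mathbf 1\rangle\neq0$, since $\rho$ is transcendental over $\mathbb C(V)$. By (1), $\langle a^1,\theta\rangle$ is then transcendental over $\mathbb C(V,q)$. So $\operatorname{tr}\mathsf L(B)\ge\dim B+1$.

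**Step 3: Reduction to a containment.** Suppose inductively that $\Theta'=\Theta_1+\dots+\Theta_{n-1}$ is a direct sum. Then $\delta(\Theta')=\delta(\Theta_n)=0$, and (3) gives $\delta(\Theta'\cap\Theta_n)=0$. By Step 2, the intersection is $0$ or $\Theta_n$. It remains to exclude
$$\theta_n=\text{const}+\sum_{j<n}M_j\theta_j\tag{5}$$
for rational matrices $M_j$.

**Step 4: A containment relates two backups affinely.** Fix $j$ with $M_j\ne0$. Denote its rows by $m_s$, $s\in S_n$, extended by zeros to $\mathcal S$. Let $D$ be the derivation of $\mathsf L(\Theta')$ with $D\beta_j=1$ that kills the other $\beta_i$ and all $q_i$, for $i<n$.

By (5), $q_n$ is algebraic over $\mathbb C(q_1,\dots,q_{n-1})$, so $D\rho_n=0$. With $\ell=D\beta_n$, applying $D$ to (5) gives
$$\ell\,(V_s-\rho_n)=\langle m_s,V-\rho_j\mathbf 1\rangle,\qquad s\in S_n.\tag{6}$$

Thus $L_{st}=\ell(V_s-V_t)$ is a rational linear form in the algebraically independent variables $(V,\rho_j)$. For three distinct states of $S_n$,
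$$L_{st}\,(V_s-V_{t'})=L_{st'}\,(V_s-V_t).$$
By unique factorization, $V_s-V_t$ divides $L_{st}$. Hence $\ell\in\mathbb Q$ and $m_s-m_t=\ell(e_s-e_t)$.

If $\ell=0$, then (6) forces $M_j=0$. So (6) gives $\rho_n=\alpha\rho_j+\langle b,V\rangle$ for constants $\alpha$ and $b$. Taking gradients, $q_n=\alpha q_j+b$.

By Step 1, every coordinate of a worst-case distribution on its support is nonconstant. Therefore $\alpha\ne0$ and $S_n=S_j$. No second index $j'$ can have $M_{j'}\ne0$, since $q_j$ and $q_{j'}$ would then be algebraically dependent.

**Step 5: The two rows coincide.** Now (5) says that $\theta_{ns}-\theta_{nt}-\ell(\theta_{js}-\theta_{jt})$ is constant. Exponentiating,
$$\frac{\alpha q_{js}+b_s}{\alpha q_{jt}+b_t}=\text{const}\cdot\Big(\frac{q_{js}}{q_{jt}}\Big)^{\ell}.$$
Since $k_j\ge3$, the germs $q_{js}$ and $q_{jt}$ are algebraically independent. Raise both sides to the denominator of $\ell$ and compare factors. This gives $\ell=1$ and $b_s=0$ for all $s\in S_j$.

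Summing coordinates gives $\alpha=1$, so $q_n=q_j$ and $\rho_n=\rho_j$. Moreover, $(\beta_n-\beta_j)(V_s-V_t)$ is constant for all $s,t\in S_j$. With three states, this forces $\beta_n=\beta_j$. Hence $\theta_n=\theta_j$ and $P_n=P_j$, a contradiction. ∎

### B.2 $\chi^2$ uncertainty

Theorem 1(b) follows from (2) and the next lemma.

**Lemma 2.** Let $R$ have at least three successors, and let $R_1,\dots,R_n$ be distributions different from $R$. On no nonempty open set is $\sqrt{\operatorname{Var}_RV}$ an affine function plus a linear combination of the $\sqrt{\operatorname{Var}_{R_i}V}$.

*Proof.* The quadratic form $\operatorname{Var}_RV=\sum_{s<t}R_sR_t(V_s-V_t)^2$ has rank $|\operatorname{supp}R|-1$. A variance form of rank at most one has a linear square root on a smaller open set. A form of rank at least two is squarefree in $\mathbb C[V]$.

In the latter case, the form up to scale determines the distribution, because $R_s/R_{s'}=(R_sR_t)/(R_{s'}R_t)$. Distinct distributions thus give distinct nontrivial classes modulo squares in $\mathbb C(V)$. In the extension generated by their square roots, these roots and $1$ are Galois eigenvectors with distinct characters. They are therefore linearly independent over $\mathbb C(V)$. ∎

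## Appendix C. Proof of Theorem 2

**Step 1: Turn the formula into a tower.** The relation $\Phi(V,w)=(\rho_j(V))_j$ is definable in the real exponential field. By Lemma 7, after shrinking $U$ to an open subset on which the rows remain active, we may choose a solution $w(V)$ such that $w$ and all gate values are analytic.

By Lemma 8, after shrinking again, the output of each semialgebraic gate is algebraic over its inputs. Move $V^\circ$ into this open set and use the notation of Appendix B.

Process the gates in order. For a gate $\exp(y)$, put $b=y$. For a gate $\log y$, put $b=\log y$. Adjoin $b$ to the current $\mathbb Q$-space unless it already lies there. This produces
$$0=B_0\subset B_1\subset\dots\subset B_T\subseteq\mathcal O/\mathbb C,\qquad\dim B_t=t.$$
Let $L_t$ be the algebraic closure of $\mathsf L(B_t)(w)$. At step $t$, one of $b$ and $e^b$ already lies in $L_{t-1}$. Therefore
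$$\operatorname{tr}L_0\le p,\qquad\operatorname{tr}L_t\le\operatorname{tr}L_{t-1}+1,\qquad\rho_1,\dots,\rho_N\in L_T.\tag{7}$$

**Step 2: Set up linear algebra.** Let $\Theta=\bigoplus_j\Theta_j$, $M=\sum_jk_j$ and $\Omega=\mathsf L(\Theta)$. By Lemma 1, we identify $\Theta$ with $\mathbb Q^M$, with one block of coordinates for each row.

In $\Omega^M$, let $\mathbf q_j$ equal $q_j$ on block $j$, and let $\mathbf v_j$ equal $(V_s-\rho_j)_{s\in S_j}$ on block $j$. Both vanish elsewhere. Then $\langle\mathbf q_i,\mathbf v_j\rangle=0$ for all $i,j$.

Let $R$ be the $\Omega$-span of the $\mathbf q_j$. For a rational subspace $C\subseteq\Theta$, write $\overline C$ for its $\Omega$-span and put
$$z(C)=\dim_\Omega(\overline C\cap R).$$

For a derivation $D$ of $\Omega$, put $u=(Dq_{js}/q_{js})$ and $\tau=(D\theta_{js})$. We use three facts.

- We always have $u\perp R$, because $\sum_sq_{js}=1$.
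- $D$ vanishes on $\mathsf L(C)$ exactly when $u\perp C$ and $\tau\perp C$.
- If $D\rho_j=0$, then block $j$ of $\tau$ is $-(D\beta_j)\mathbf v_j$, by (1).

**Step 3: An increase of $z$ adds nothing to the field.** We claim that if $C\subset C'\subseteq\Theta$, $\dim C'=\dim C+1$ and $z(C')>z(C)$, then $\mathsf L(C')=\mathsf L(C)$.

Choose $\xi=\sum_{j\in J}c_j\mathbf q_j\in\overline{C'}\setminus\overline C$, with all $c_j\ne0$. Let $\Theta_J$ and $R_J$ be the parts of $\Theta$ and $R$ in the blocks $J$. Put $C_J=C\cap\Theta_J$ and $C'_J=C'\cap\Theta_J$. Extension of scalars commutes with intersection, so $\xi\in\overline{C'_J}\setminus\overline{C_J}$. Consequently,
$$C'=C+C'_J,\qquad\overline{C'_J}=\overline{C_J}+\Omega\xi .$$

The space $\overline{C'_J}$ has a rational basis, so it is stable under derivations applied coordinatewise. For $j\in J$ and $s,t\in S_j$, Lemma 1 gives a derivation that sends $q_j$ to $e_s-e_t$ and kills every other $q_i$. Applying it to $\xi$ shows that
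$$e_{js}-e_{jt}\in\overline{C'_J}+R_J=\overline{C_J}+R_J.$$
These differences and $\mathbf q_j$ span block $j$. Hence
$$\overline{\Theta_J}=\overline{C_J}+R_J.\tag{8}$$

Now let $D$ vanish on $\mathsf L(C)$. By (8), $u$ vanishes on the blocks $J$. So $D\rho_j=0$ for $j\in J$, which gives $\tau\perp R_J$. By (8) again, $\tau$ vanishes on the blocks $J$.

Every derivation vanishing on $\mathsf L(C)$ thus vanishes on $\mathsf L(\Theta_J)$. It follows that $\mathsf L(\Theta_J)\subseteq\mathsf L(C)$, which proves the claim.

**Step 4: Count along the tower.** Put $C_t=B_t\cap\Theta$ and $C=C_T$. At each step, $\dim C_t$ and $z(C_t)$ increase by at most one. When $z$ increases, $B_t=B_{t-1}+C_t$, and Step 3 gives $L_t=L_{t-1}$. There are exactly $z(C)$ such steps, so (7) yields
$$\operatorname{tr}L_T\le p+T-z(C).\tag{9}$$

**Step 5: Bound the remaining transcendence degree.** Let $D$ vanish on $\mathsf L(C)(\rho_1,\dots,\rho_N)$. Then $\tau=-\sum_j(D\beta_j)\mathbf v_j$, and both $u$ and $\tau$ lie in $(\overline C+R)^\perp$.

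The linear map $D\mapsto u-\tau$ is injective on these derivations. Indeed, if $u=\tau$, then
$$0=D\rho_j=\sum_sq_{js}u_{js}(V_s-\rho_j)=-(D\beta_j)\operatorname{Var}_{q_j}V .$$
So every $D\beta_j$ is zero, $u=0$, and $D=0$. The dimension of this space of derivations is the transcendence degree. Hence
$$\operatorname{trdeg}\big(\Omega\,/\,\mathsf L(C)(\rho_1,\dots,\rho_N)\big)\le M-\dim C-N+z(C).\tag{10}$$

**Step 6: Apply Ax's inequality.** The field $L_T$ contains $\mathsf L(C)$ and all the $\rho_j$. Apply $\delta\ge0$ to $B_T+\Theta$, and use (9) and (10):
$$T+M-\dim C\le\operatorname{tr}\mathsf L(B_T+\Theta)\le\big(p+T-z(C)\big)+\big(M-\dim C-N+z(C)\big).$$
This simplifies to $p\ge N$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 3 (Triangular residuals).** Let $a^1,\dots,a^n$ be joint actions, and let $\pi^j$ play $a^j$ at the first stage. Suppose $f^j\in\mathcal F$ agrees with $Q^{\pi^j}$ at all stages $h\ge2$. Suppose also that $(f^j_1-Q_1^{\pi^j})(s_1,a^l)$ is $0$ for $l<j$ and is $\varepsilon\in(0,1]$ for $l=j$. Then
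$$d(\mathcal F,K)\ge\tfrac14\min\{n,\ K\varepsilon/(12H)\}.$$

*Proof.* Let $n'=\min\{n,K\}$ and $t=\lfloor K/n'\rfloor\ge K/(2n')$. Use the first $n'$ pairs $(f^j,\pi^j)$ in order, $t$ times each. Fill any remaining episodes with a pair $(Q^\pi,\pi)$.

The prediction error is $n't\varepsilon$, and the training error is at most $n't^2\varepsilon^2/2$. Taking $\mu=t\varepsilon$ gives $n't\varepsilon/2\le(t\varepsilon+6H)\,d(\mathcal F,K)$, which implies the claim. ∎

**Lemma 4 (Worst-case probability).** Let $p_0$ be $\sigma/2$ for TV, $\sigma/(1+\sigma)$ for $\chi^2$, and $1-e^{-\sigma}$ for KL. If $P(E)<1$, then $\rho_P(\mathbf 1_E)=g(P(E))$ for a function $g$ that vanishes on $[0,p_0]$. For some $c=c(\phi,\sigma)>0$,
$$g(p_0+u)\ge\frac{cu}{\log(e/u)},\qquad 0<u<1-p_0 .$$

*Proof.* By convexity, it is optimal to reweight uniformly on $E$ and on its complement. The problem thus reduces to two points. Putting zero mass on $E$ is feasible exactly when $P(E)\le p_0$.

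Let $p=p_0+u$. For TV, $g(p)=u$. For $\chi^2$, $g(p)=p-\sqrt{\sigma p(1-p)}\ge u/2$.

For KL, let $q=g(p)$. We have $-\log(1-p)\ge\sigma+u$, and the binary entropy of $q$ is at most $q\log(e/q)$. Feasibility gives $\sigma\ge(1-q)(\sigma+u)-q\log(e/q)$, so
$$u\le q\big(\log(1/q)+\sigma+2\big)\le(\sigma+3)\sqrt q.$$
The outer inequality gives $\log(1/q)\le2\log((\sigma+3)/u)$. Substituting this into the first inequality proves the bound. ∎

Both games below have $H=2$, $r_1=0$ and $r_2(s,a)=\mathbf 1\{a_1=1\}$ for all agents. Their rows depend only on the joint action. The class
$$\mathcal F^\star_2=\{r_2\},\qquad\mathcal F^\star_1=\big\{a\mapsto\rho_{P(\cdot|a)}(V):V\in[0,1]^{\mathcal S}\big\}$$
is robust complete.

**Lemma 5 (Aggregation).** Suppose the joint actions split into $L$ cells, on each of which every member of $\mathcal F_1^\star$ varies by at most $\eta$. Then $d(\mathcal F^\star,K)\le L\log(eK)+K\eta$.

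*Proof.* Let $\psi_k=f_1^k-Q_1^{\pi^k}$. For a cell $X$, put
$$y_k=\min_X|\psi_k|\le1,\qquad x_k=\pi_1^k(X|s_1),\qquad n_k=\sum_{t<k}x_t.$$
The prediction error is at most $2K\eta+\sum_X\sum_kx_ky_k$. Terms with $n_k<1$ contribute at most $2$ per cell. For the others, use $x_ky_k\le n_ky_k^2/\mu+\mu x_k^2/(4n_k)$.

The terms $n_ky_k^2$ sum to at most the training error. In each cell, $\sum x_k^2/n_k\le2\sum\log(n_{k+1}/n_k)\le2\log K$. The remainder is thus at most $\frac12\mu L\log K+2L+2K\eta$, as required. ∎

**Step 1: Candidates from events.** For $E\subseteq\mathcal S$, let $f^E$ be the action-value function of a pure policy in which agent 1 plays $1$ at stage 2 exactly on $E$. Then $f^E\in\mathcal F$ and $f^E_2=r_2$. Moreover, $f_1^E(s_1,a)=g(P(E|a))$ whenever $P(E|a)<1$.

We pair $f^E$ with a pure policy in which agent 1 always plays $0$ at stage 2. That policy has $Q_1=0$, so the residual in Lemma 3 is $g(P(E|a))$.

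**Step 2: Part (a).** The states are $z$ and the pairs $(i,b)$, where $b$ is an action of agent $i$. Let $u=p_0(1-p_0)/m$. Under $a$, move to each $(i,a_i)$ with probability $(p_0+u)/m$, and otherwise to $z$.

For a joint action $b$, let $E_b=\{(i,b_i):i\le m\}$. Then $P(E_b|b)=p_0+u<1$. For $a\ne b$,
$$P(E_b|a)\le(1-1/m)(p_0+u)\le p_0.$$
Lemma 3 applies with $n=\prod_iA_i$ and $\varepsilon=g(p_0+u)$, and Lemma 4 gives the lower bound. Lemma 5 with singleton cells gives the upper bound.

**Step 3: Part (b), lower bound.** Let $N=2^m$, $\gamma=\min\{p_0,1-p_0\}/3$ and $x(a)=(1+\sum_i2^{i-1}a_i)/N$. The states are $y,z,t_0,\dots,t_N$, and
$$P(y|a)=\gamma(1+x),\quad P(z|a)=1-p_0-\gamma x,\quad P(t_0|a)=p_0-2\gamma,\quad P(t_l|a)=\gamma/N\ \ (l\ge1).$$
The rows are affine in $x$, so the rank is two.

Let $n$ be the largest power of two not exceeding $\min\{N,\sqrt{K/\log(eK)}\}$. For $j\le n$, choose $a^j$ with $x(a^j)=j/n$, and let $E_j=\{y,t_0,\dots,t_{N(n-j+1)/n}\}$. Then
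$$P(E_j|a^l)=p_0+\gamma(l-j+1)/n .$$
Lemma 3 applies with $\varepsilon=g(p_0+\gamma/n)$. By Lemma 4, $K\varepsilon\ge c'K/(n\log(en))\ge c'n$, which proves the lower bound.

**Step 4: Part (b), upper bound.** Let $P$ and $P'$ be rows whose values of $x$ differ by at most $\eta\le1$. The two varying entries are at least $\gamma$ and change by at most $\gamma\eta$. So $P'=(1-\eta)P+\eta R$ for some distribution $R$.

If $q$ is feasible for $P$, joint convexity of the divergence makes $(1-\eta)q+\eta R$ feasible for $P'$. By symmetry, $|\rho_P(V)-\rho_{P'}(V)|\le\eta$ on $[0,1]^{\mathcal S}$.

Apply Lemma 5 to $L=\lceil\sqrt{K/\log(eK)}\rceil$ equal intervals of $x$, with $\eta=1/L$. This gives $3\sqrt{K\log(eK)}$. Singleton cells give $2^m\log(eK)$. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 1.** Keep $\bar\pi$ after stage $h+1$ and vary the policy at stage $h+1$. The values $V^\pi_{h+1}(s)$, $s\in\mathcal S^\circ$, range independently over nondegenerate intervals. They therefore fill an open box $U$.

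Choose $V^\circ\in U$ with distinct coordinates, and one state–action pair for each of the $N_h$ rows. Let $Y\subseteq\mathbb R^{N_h}$ be the restriction of $\mathcal F_h$ to these pairs. Assumption 1 gives $r+\rho(V)\in Y$ for every $V\in U$, where $r$ is the vector of rewards and $\rho=(\rho_j)_j$.

The first claim of (i) is now Theorem 2. For the second, (1) expresses $\rho_j$ in closed form from $V$ and the multiplier $\lambda_j$, so Theorem 2 applies again. Part (ii) follows from Theorem 1.

For (iii), we first find $V\in U$ such that $r+\rho(V)$ is interior to $Y$. If $Y$ is semialgebraic, then $Y\setminus\operatorname{int}Y$ lies in the zero set of a nonzero polynomial (Lemma 8), and Theorem 1(a) supplies $V$. In the linear case, $Y$ is a full-dimensional ellipsoid by Theorem 1. It contains $r+\rho(V+t\mathbf 1)=r+\rho(V)+t\mathbf 1$ for small $|t|$, and the midpoint of this segment is interior.

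For small $\varepsilon>0$, the set $Y$ then contains $r+\rho(V)+\varepsilon e_j$ for every $j$. Apply Lemma 3 to policies that play the chosen actions at stage 1 and then follow a policy with continuation value $V$. ∎

**Proof of Corollary 2.** Indicator features of the distinct rows achieve the stated dimension. Conversely, a dependence among features of distinct rows gives $\sum_jc_j\rho_j\equiv0$, where we may assume that all $c_j\ne0$. Let $P_1$ have the largest support among these rows, and choose a successor $s$ with $P_1(s)\le1/3$.

Under KL, take $V^\circ$ with distinct coordinates and its minimum at $s$. Then $P_1$ is active, and every inactive $\rho_j$ is linear near $V^\circ$. This contradicts Theorem 1(a).

Under $\chi^2$, the inequality in Definition 3 holds for $P_1$ near $V=-e_s$, because $P_1(s)<1/(1+\sigma)$. There, each $\rho_j$ is given by (2) for some $T_j$, with $T_1=\operatorname{supp}P_1$. There are finitely many tuples $(T_j)$, and each gives valid formulas on a relatively closed set. Hence one tuple is valid on an open subset.

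If $P_j^{T_j}=P_1$, then maximality of the support forces $T_j=\operatorname{supp}P_j$, so $j=1$. The relation now contradicts Lemma 2. ∎

## Appendix F. Technical Lemmas

**Lemma 6 [Ax, 1971, Theorem 3].** Let $b_1,\dots,b_n$ be holomorphic germs in several variables that are $\mathbb Q$-linearly independent modulo constants. Let $r$ be the generic rank of their Jacobian. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(b_1,\dots,b_n,e^{b_1},\dots,e^{b_n})\ge n+r.$$

**Lemma 7 [van den Dries and Miller, 1994; van den Dries, 1998, Chapters 3 and 6].** In the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, the following hold.

- Every definable family of nonempty sets has a definable selection.
- Every definable map on a nonempty open set is analytic on some nonempty open subset.
- If finitely many definable sets cover a nonempty open set, one of them contains a nonempty open subset of it.

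**Lemma 8 [Bochnak et al., 1998, Chapter 2].** The domain of a semialgebraic function $G$ has a finite semialgebraic partition with the following property. For each piece there is a polynomial $\Psi$ such that, for all $x$ in the piece, $\Psi(x,\cdot)\not\equiv0$ and $\Psi(x,G(x))=0$. Moreover, a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
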